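# Sharp Conditions for the Asymptotic Efficiency of Averaged Adam and Weighted AdaGrad

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged iterate of SGD is an asymptotically efficient estimator. For adaptive methods, An and Huo proved the same when the preconditioner changes by $\mathcal O(t^{-r})$ per step with $r>(1+\alpha)/2$, where $t^{-\alpha}$ is the learning rate. They asked whether actual algorithms can go below this threshold. We answer this question with necessary and sufficient conditions, working in the weighted AdaGrad framework of Shen *et al.* with a preconditioner bounded above and below. With three noise moments, a method that delays its preconditioner by one step has no threshold at all. An Adam-type method is efficient on all problems exactly when its weights satisfy $\log\sum_{t\le T}a_t=o(\sqrt T)$. With more than four moments, this criterion also holds for unmodified Adam and RMSProp. With $p\in[2,3)$ moments we determine the exact condition for both methods, and find that the delay can then destroy efficiency.

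## I. Introduction

This paper concerns the estimation, from independent samples $z_1,z_2,\dots$, of the solution $x^*$ of

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_z[F(x,z)].\tag{1}$$

Let $H$ be the Hessian and $\Sigma$ the gradient covariance at $x^*$. Run SGD, $x_{t+1}=x_t-\eta_tg_t$, with $\eta_t\asymp t^{-\alpha}$ and $\alpha\in(1/2,1)$. Then the average $\bar x_T=\frac1T\sum_{t\le T}x_t$ satisfies [1], [2]

$$\sqrt T(\bar x_T-x^*)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}).\tag{2}$$

This is also the limit law of the empirical risk minimizer, and it is the basis of online confidence intervals. We call an algorithm *efficient* on a problem when (2) holds.

AdaGrad, RMSProp and Adam [3]–[5] rescale the gradient using a moving average

$$v_t=(1-\rho_t)v_{t-1}+\rho_tg_t^2,\qquad \rho_t=1-\beta_{2,t}.\tag{3}$$

With constant $\rho_t$, Adam can converge to the wrong point [6]. This motivates schedules such as $\rho_t=t^{-r}$, with $r=0.8$ in Adafactor [7]. An and Huo [8] established (2) for bounded predictable preconditioners whose inverses have increments $\mathcal O(t^{-r})$ with $r>(1+\alpha)/2$. Their Remark 3.2 leaves open whether the coupling between iterate and preconditioner can lower this threshold. We ask for the complete answer: *exactly which second-moment schedules preserve efficiency?*

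We use two ideas from the AdaUSM method of Shen *et al.* [9]. They describe the second moment by weights $a_t$ on past gradients and measure its cost by $\log\sum_{t\le T}a_t$. They also apply momentum after rescaling, so that each gradient keeps its own step size. In their non-convex analysis, $\log\sum_{t\le T}a_t=o(\sqrt T)$ is sufficient for reaching stationarity. Here the same logarithm turns out to be the exact size of an accumulated statistical bias. We make three contributions.

- We give a necessary and sufficient condition for efficiency, for every moment order $p\ge2$. It covers coordinate-wise and full-matrix preconditioners, with or without momentum.
- We compute the bias of Adam-type methods, and obtain the sharp criterion $\sum_{t\le T}(1-\beta_{2,t})=o(\sqrt T)$ for unmodified Adam when $p>4$.
- We settle the question of [8]. For delayed moving-average preconditioners and $p\ge3$, every $r>0$ gives efficiency.

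**Related Works.** Central limit theorems for the last iterate of adaptive methods appear in [10], [11]. For averages, the closest results are listed in Table I. A delayed method without momentum is also a two-time-scale recursion. The averaging theory of Mokkadem and Pelletier [15] needs both exponents in $(1/2,1)$ and more than two moments of $g_t^2$, so it does not reach $r\le1/2$ or $p\le4$. Delaying the preconditioner is a known device [16], and ADOPT [17] combines it with rescaling before momentum. General $\beta_{2,t}$ schedules were matched with weights in [18].

**Table I.** Limit theorems for averaged adaptive methods.

| Work | Method | Schedule | Result |
|---|---|---|---|
| [8] | delayed, no momentum | $r>(1+\alpha)/2$ | sufficient for (2) |
| [12] | delayed Adam with $\beta_{1,t}\to1$, bounded gradients | $r=1$ | sufficient for (2) |
| [13] | truncated full-matrix recursion | $r>\max\{\frac34,\frac32-\alpha\}$ and further constraints | sufficient for (2) |
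| [14] | Adam | constant $\beta_2$ | centered at a zero of the Adam vector field |
| Here | delayed or not, $p\ge2$ | general | necessary and sufficient for (2) |

## II. Preliminaries

*Notations.* The oracle is $g(x,z)$. We write $g_t=g(x_t,z_t)$, $\xi_t=g(x^*,z_t)$ and $\Sigma=\mathbb E\xi\xi^\top$, where $\xi$ is a copy of $\xi_1$. The expectation given $z_1,\dots,z_{t-1}$ is $\mathbb E_t$, and a function of these samples is *predictable*. We use the Euclidean and operator norms, and $\|x\|_B^2=x^\top Bx$. Positive constants $c,C$ may depend on the problem and the algorithm, but not on time.

*Assumptions.* For $p\ge2$, the class $\mathcal C_p$ consists of the problems with i.i.d. samples that satisfy:

- **(A1)** $f$ is convex, $\nabla f$ is Lipschitz, and $\nabla f(x)=H(x-x^*)+\mathcal O(\|x-x^*\|^2)$ with $H\succ0$.
- **(A2)** $\mathbb Eg(x,z)=\nabla f(x)$ and $\sup_x\mathbb E\|g(x,z)\|^p<\infty$.
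- **(A3)** $\mathbb E\|g(x,z)-g(x^*,z)\|^2\le C\|x-x^*\|^2$ and $\Sigma\succ0$.

Remark 2 relaxes the global bound in (A2).

## III. Averaged Weighted AdaGrad with Momentum

### A. Weighted Preconditioner

Following [9], take weights $a_t>0$. Put $A_t=\sum_{s\le t}a_s$, $\rho_t=a_t/A_t$, $V_0=0$ and

$$V_t=\frac1{A_t}\sum_{s\le t}a_sg_sg_s^\top=(1-\rho_t)V_{t-1}+\rho_tg_tg_t^\top.\tag{4}$$

A scalar function $\phi$ generates a map $\Psi$, either coordinate-wise, $\Psi(V)=\mathrm{diag}(\phi(V_{kk}))$, or spectrally, $\Psi(V)=\phi(V)$. We impose two conditions.

- **(P)** $\phi\in C^\infty[0,\infty)$ is positive, non-increasing and non-constant, and is constant beyond some $v_{\max}$.
- **(S)** $\eta_t\asymp t^{-\alpha}$ is non-increasing, $\alpha\in(1/2,1)$, and $\eta_{t-1}/\eta_t=1+\mathcal O(1/t)$. Moreover, $\rho_t\downarrow0$ and $t\rho_t$ is non-decreasing.

An example for (P) is $(v+\epsilon)^{-1/2}$ with a smooth cap at an arbitrarily high level. The cap supplies the bounded inverse that [8] also assumes. Condition (S) includes $a_t=1$, $a_t=t$, and $\rho_t=t^{-r}$ for $0<r\le1$. It implies $\rho_t\ge1/t$ and $\log A_T\sim\sum_{t\le T}\rho_t$.

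### B. Momentum

Let $\mu\in[0,1)$, $\lambda\in[0,1/(1-\mu)]$ and $m_0=0$. The unified momentum of [9], with its step size rescaled by $1-\mu$, is

$$\textbf{(USM)}\quad m_t=\mu m_{t-1}-(1-\mu)\eta_tP_tg_t,\qquad x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1}).\tag{5}$$

Adam uses the exponential moving average

$$\textbf{(EMA)}\quad m_t=\mu m_{t-1}+(1-\mu)g_t,\qquad x_{t+1}=x_t-\eta_tP_tm_t.\tag{6}$$

### C. The Algorithm

**Algorithm 1.** Fix $x_1$. For $t=1,\dots,T$, sample $g_t$, update $V_t$ by (4), and take a step in one of two fixed modes:

- *Current mode:* $P_t=\Psi(V_t)$, with (5) or (6).
- *Delayed mode:* $P_t=\Psi(V_{t-1})$, with (5).

Return $\bar x_T$.

### D. Efficiency Results

Define

$$\theta_t=\begin{cases}\min\{1,\rho_t/\eta_t\}&\text{in the current mode},\\ \min\{1,\eta_t/\rho_t\}&\text{in the delayed mode}.\end{cases}\tag{7}$$

**Theorem 1.** *Under (P) and (S), Algorithm 1 is efficient on every problem in $\mathcal C_p$ if and only if*

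$$\begin{cases}\theta_t\,\rho_t^{(p-1)/2}=\mathcal O(t^{-1/2})&\text{for }2\le p<3,\\ \theta_t\,\rho_t=o(t^{-1/2})&\text{for }p\ge3.\end{cases}\tag{8}$$

*For $p\ge3$, condition (8) always holds in the delayed mode, and is equivalent to $\log A_T=o(\sqrt T)$ in the current mode. If $p<3$ and (8) fails, then $\sqrt T(\bar x_T-x^*)$ is not even tight for some one-dimensional problem in $\mathcal C_p$.*

**Theorem 2.** *Assume (P), (S), the current mode, and a problem in $\mathcal C_3$. Suppose the iterates are almost surely bounded, which holds whenever $\sum_t\eta_t\rho_t<\infty$. Then*

$$\bar x_T-x^*=-\frac1TH^{-1}\sum_{t\le T}\xi_t+\frac{\log A_T}{T}\,b+o_P\Big(\frac1{\sqrt T}+\frac{\log A_T}T\Big),\tag{9}$$

*where, with $\Psi'$ denoting the derivative of $\Psi$,*

$$b=-H^{-1}\Psi(\Sigma)^{-1}\,\mathbb E\big[\Psi'(\Sigma)[\xi\xi^\top]\,\xi\big].\tag{10}$$

Substituting powers into (8) gives the following.

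**Corollary 1.** *For $\rho_t=t^{-r}$ with $0<r\le1$, efficiency on all of $\mathcal C_p$ holds exactly in these ranges:*

| | Current mode | Delayed mode |
|---|---|---|
| $p\ge3$ | $r>\frac12$ | every $r$ |
| $2\le p<3$ | $r\ge\min\{\frac1{p-1},\frac{2\alpha+1}{p+1}\}$ | $r\le\frac{2\alpha-1}{3-p}$ or $r\ge\frac1{p-1}$ |

**Remark 1.** Neither mode dominates. For $p=2$ and $\alpha=2/3$, the current mode needs $r\ge7/9$, while the delayed mode needs $r\le1/3$ or $r=1$. At $r=0.8$, the delay therefore destroys efficiency.

Informally, a large gradient both displaces the iterate and slows its return. When $\rho_t\ll\eta_t$, the current mode shrinks the displacement and the return speed by the same factor, so the effects cancel in the average. The delayed mode shrinks only the return speed.

**Remark 2.** Suppose the bounds in (A2) and (A3) hold only on bounded sets, as in least squares. The positive results remain true whenever the iterates are almost surely bounded. To see this, replace $f$ by its infimal convolution with $K\|\cdot\|$, where $K$ bounds $\|\nabla f\|$ on a large ball, and return exact gradients outside the ball. The new problem lies in $\mathcal C_p$, and the two runs agree with probability tending to one as the ball grows.

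## IV. Consequences for Adam and RMSProp

### A. Adam

Adam is the coordinate-wise current mode with (6), $\beta_{2,t}=1-\rho_t$ and $\phi(v)=1/(\sqrt v+\epsilon)$. The second moment needs no bias correction because $\rho_1=1$. The first-moment correction $1/(1-\mu^t)$ can be absorbed into $\eta_t$. This $\phi$ violates (P), but the criterion survives.

**Corollary 2.** *Assume (S) and $p>4$. Run the coordinate-wise current mode with $\phi(v)=1/(\sqrt v+\epsilon)$, $\epsilon>0$, and either momentum. It is efficient on all of $\mathcal C_p$ if and only if*

$$\sum_{t\le T}(1-\beta_{2,t})=o(\sqrt T).$$

*If $T^{-1/2}\sum_{t\le T}(1-\beta_{2,t})\to\ell<\infty$, then $\sqrt T(\bar x_T-x^*)\Rightarrow\mathcal N(\ell b,H^{-1}\Sigma H^{-1})$, where*

$$(Hb)_k=\frac{\mathbb E\,\xi_{1,k}^3}{2\sigma_k(\sigma_k+\epsilon)},\qquad\sigma_k^2=\Sigma_{kk}.\tag{11}$$

At the boundary, confidence intervals thus have the right width, but skewed noise shifts their center.

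### B. RMSProp

Taking $\mu=0$ in Corollary 2 covers RMSProp. The RMSProp and full-matrix AdaGrad constructions of [8] have the form of our delayed mode with $\mu=0$ and $\phi(v)=(v+\epsilon)^{-1/2}$. With bounded gradients, a sufficiently high cap is never active. Theorem 1 then gives (2) for the gain $\rho_t=t^{-r}$ with every $r>0$, although the increments of $V_t$ are of order $t^{-r}$. For these algorithms, the threshold $(1+\alpha)/2$ falls to zero.

## V. Conclusions

We characterized the second-moment schedules under which averaged adaptive methods are efficient. The answer depends on the noise moments, on the ratio $\rho_t/\eta_t$, and on whether the current gradient enters the preconditioner. The thresholds for $p\le4$, and those for the delayed mode with unbounded gradients, are proved under the cap in (P). We have not removed the cap in those cases.

## Appendix: Detailed Proof

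Section A reduces the algorithm to a linear recursion and estimates its response to one sample. Section B proves the theorems, and Section C proves Corollary 2. The auxiliary iterate of Lemma 3 is a standard device [19]. Lemma 7 uses a Poisson-equation corrector in the spirit of [20], [14], and (18) is a summation by parts as in [8].

We use the Robbins–Siegmund theorem [21] in this form. Let $X_t,Y_t,Z_t\ge0$ be predictable, with $\mathbb E_tX_{t+1}\le X_t-Y_t+Z_t$ and $\sum Z_t<\infty$ a.s. Then $X_t$ converges and $\sum Y_t<\infty$ a.s.

### A. Preliminary Lemmas

Normalize $x^*=0$ and $f(0)=0$. Put

$$\chi(a)=\min\{a,\sqrt a\},\qquad\zeta_t=1+\|\xi_t\|,\qquad\omega_t=\mathbb E[\zeta_t\chi(\rho_t\zeta_t^2)],\qquad d_t=\|g_t-\xi_t\|.$$

We have $\rho_t\le\omega_t\le\omega_s\le(t/s)\omega_t$ for $s\le t$. Dominated convergence gives

$$\omega_t=o(\rho_t^{(p-1)/2})\ \ (p<3),\qquad\omega_t=\mathcal O(\rho_t)\ \ (p\ge3),\qquad\omega_t^2+\mathbb E\chi(\rho_t\zeta_t^2)^2=o(\rho_t).\tag{12}$$

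In the current mode, let $\bar\rho_t=\rho_t$ and $\delta_t=\eta_t+\omega_t^2$. In the delayed mode, let $\bar\rho_t=0$ and $\delta_t=\eta_t$. Set $\Lambda_T=\sqrt T+\sum_{t\le T}\bar\rho_t$. By (12), $\sum_{t\le T}\delta_t=o(\Lambda_T)$.

**Lemma 1.** *Let $\Psi$ be generated by any eventually constant $\phi\in C^\infty[0,\infty)$.*

*(i) The maps $V\mapsto\Psi(V)$ and $X\mapsto\Psi(XX^\top)$ and their first two derivatives are bounded, uniformly in the number of columns of $X$.*

*(ii) For $\rho\in[0,1]$ and $W\succeq0$, the map $V\mapsto\Psi((1-\rho)V+\rho W)-\Psi(V)$ on $V\succeq0$ has supremum and Lipschitz constant at most $C\rho(1+\|W\|)$.*

*Proof.* The coordinate-wise case follows from the spectral case with $d=1$. For $k\in C_c^\infty(\mathbb R)$ and symmetric $S$, write $k(S)=\int\hat k(\tau)e^{\mathrm i\tau S}d\tau$. Duhamel's formula bounds the $j$-th derivative of $S\mapsto e^{\mathrm i\tau S}$ by $|\tau|^j$, so $k(S)$ has dimension-free derivative bounds.

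Apply this to an extension of $\phi-\phi(\infty)$. Then apply it to $k(s)=\phi(s^2)-\phi(\infty)$ with $S=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, and take the upper left block. This proves (i).

For (ii), we may assume $\rho\le1/2$. The effect of adding $\rho W$ is controlled by (i). Also, $\Psi(V)-\Psi((1-\rho)V)=\int_{1-\rho}^1\tilde\Psi(sV)\,ds/s$, where $\tilde\Psi$ is generated by $v\phi'(v)$. Apply (i) to $\tilde\Psi$. ∎

**Lemma 2.** *Fix $c>0$ and let $\kappa_{i,t}=\exp(-c\sum_{t<j<i}\eta_j)$.*

*(i) We have $\sum_{i>t}\kappa_{i,t}\le C/\eta_t$, even after multiplying the terms by $(\eta_t/\eta_i)(1+\sum_{t<j\le i}\eta_j)$. Also, $\sum_{i>t}\kappa_{i,t}(A_t/A_{i-1})^{1/2}\le C/(\eta_t+\rho_t)$.*

*(ii) If $0\le b_{t+1}\le(1-c\eta_t)b_t+\eta_t\gamma_t$ for large $t$, and $0<\gamma_t\le(1+C/t)\gamma_{t+1}$, then $b_t=\mathcal O(\gamma_t)$.*

*(iii) For $s\le t$ we have $a_s/A_t\le\rho_t$. Moreover, $\sum_{s\le t}a_s\delta_s/A_t\le C\delta_t$.*

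*(iv) Let $X_s$ be i.i.d., integrable and centered, and let $w_s\ge0$ have sum at most one. Then $\mathbb E\|\sum w_sX_s\|\to0$ as $\max_sw_s\to0$.*

*Proof.* (i) For $j\ge t$ we have $\eta_j\ge c\,t\eta_t/j$ and $\rho_j\ge t\rho_t/j$. The two summands are therefore at most $((t+1)/i)^n$, with $n=c\,t\eta_t$ and $n=c\,t(\eta_t+\rho_t)$ respectively. Both exponents diverge, and comparison with an integral gives the bounds. The extra factor is at most $C(i/t)\kappa_{i,t}^{-1/2}$, which only changes the constants.

(ii) Apply induction to $b_t/\gamma_t$, using $1/t=o(\eta_t)$.

(iii) We have $a_s/A_t=\rho_s\prod_{s<j\le t}(1-\rho_j)\le s\rho_s/t\le\rho_t$. If $t\rho_t$ is bounded, then $\delta_t\asymp t^{-\alpha}$ and the second claim follows. Otherwise $t\rho_t\to\infty$. The ratio $b_t=\sum_{s\le t}a_s\delta_s/(A_t\delta_t)$ satisfies $b_t\le(1-\rho_t)(1+C/t)b_{t-1}+\rho_t$, so it is bounded.

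(iv) Truncate and recenter $X_s$. Bound the truncated sum in $L^2$ and the remainder in $L^1$. ∎

Let $V_t^*$ be defined by (4) with $\xi_s$ in place of $g_s$. By Lemma 2, $V_t^*\to\Sigma$ in $L^1$. If this recursion is restarted from $V_t^*=V$, then uniformly in $V$,

$$\sup_{i\ge t}\mathbb E\big\|V_i^*-\Sigma-(A_t/A_i)(V-\Sigma)\big\|\to0\qquad(t\to\infty).\tag{13}$$

Write $\hat P_t=\Psi(V_{t-1})$ and $J_t=P_t-\hat P_t$, so that $J_t=0$ in the delayed mode. Let $\Gamma_t=1+\sum_{s<t}(\frac{1+\mu}2)^{t-s}\|g_s\|$. It is predictable, and $\sup_t\mathbb E\Gamma_t^2<\infty$.

**Lemma 3.** *There are predictable vectors $u_t,n_{t-1},h_t$ such that*

$$u_{t+1}=u_t-\eta_t(P_tg_t+J_tn_{t-1}+h_t),\tag{14}$$

*with $\|u_t-x_t\|\le C\eta_t\Gamma_t$, $\|n_{t-1}\|\le C\Gamma_t$ and $\|h_t\|\le C\Gamma_t/t$. For USM, $n_{t-1}=h_t=0$.*

*Proof.* For USM, take $u_t=x_t+(\frac\mu{1-\mu}-\lambda\mu)m_{t-1}$. Then $u_{t+1}-u_t=(m_t-\mu m_{t-1})/(1-\mu)=-\eta_tP_tg_t$.

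For EMA, take $n_t=\frac\mu{1-\mu}m_t$ and $u_t=x_t-\eta_{t-1}P_{t-1}n_{t-1}$, with $u_1=x_1$. Since $m_t+n_t=g_t+n_{t-1}$, we get (14) with $h_1=0$ and $h_t=(1-\eta_{t-1}/\eta_t)\hat P_tn_{t-1}$.

The bounds follow by unrolling $m_t$ and using $\eta_s\le C(1+t-s)\eta_t$. ∎

In particular, $u_t-x_t\to0$ a.s., because $\sum\eta_t^2<\infty$. For a fixed radius $N$, let $\mathbb 1_t$ be the predictable indicator of $\{\max_{s\le t}\|u_s\|\le N\}$.

**Lemma 4.** *We have $\mathbb E[\mathbb 1_t(\|u_t\|^2+\|x_t\|^2)]\le C\delta_t$, with $C$ depending on $N$. If $\sum\eta_t\bar\rho_t<\infty$, the iterates are almost surely bounded.*

*Proof.* Write (14) as $u_{t+1}=u_t-\eta_t(\hat P_tg_t+R_t)$, where $R_t=J_t(g_t+n_{t-1})+h_t$. The gradient $\nabla f$ is bounded and Lipschitz. The descent lemma, Lemma 3 and Young's inequality give

$$\mathbb E_tf(u_{t+1})\le f(u_t)-\tfrac{\eta_t}2\|\nabla f(u_t)\|_{\hat P_t}^2+\tfrac{\eta_t}2\|\mathbb E_tR_t\|_{\hat P_t^{-1}}^2+C\eta_t^2\Gamma_t^2.\tag{15}$$

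In the delayed mode $R_t=0$. In the current mode, Lemma 1 gives $\|J_t\|\le C\min\{1,\rho_t(1+\|g_t\|)^2\}$. Hence $\mathbb E_t\|J_t\|+\mathbb E_t\|J_t\|^2\le C\rho_t$. Since $1+\|g_t\|\le2\max\{\zeta_t,d_t\}$, we also have

$$\|J_tg_t\|\le C\zeta_t\chi(\rho_t\zeta_t^2)+C\sqrt{\rho_t}\,d_t^2.$$

Using $\mathbb E_td_t^2\le C\min\{1,\|x_t\|^2\}$, we obtain

$$\|\mathbb E_tR_t\|^2\le C\omega_t^2\Gamma_t^2+C\rho_t\min\{1,\|x_t\|^2\}.$$

If $\sum\eta_t\bar\rho_t<\infty$, the error terms in (15) have summable expectations, so $f(u_t)$ converges a.s. By (A1), $f$ is coercive, and boundedness follows.

On the ball of radius $N$, (A1) gives $f(u)\asymp\|u\|^2\asymp\|\nabla f(u)\|^2$. Since $\mathbb 1_{t+1}\le\mathbb 1_t$, the sequence $b_t=\mathbb E[\mathbb 1_tf(u_t)]$ satisfies

$$b_{t+1}\le(1-c\eta_t+C\eta_t\rho_t)b_t+C\eta_t\delta_t.$$

Apply Lemma 2(ii) and Lemma 3. ∎

Let $Q_t,\hat Q_t$ be the versions of $P_t,\hat P_t$ computed from $V^*$. Define

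$$y_1=0,\qquad y_{t+1}=(I-\eta_tQ_tH)y_t-\eta_tQ_t\xi_t.\tag{16}$$

For large $t$, the matrix $I-\eta_tQ_tH$ contracts $\|\cdot\|_H$ by the factor $\|I-\eta_tH^{1/2}Q_tH^{1/2}\|\le1-c\eta_t$.

**Lemma 5.** *We have $\mathbb E\|y_t\|^2\le C\delta_t$. If the iterates are almost surely bounded, then $\sum_{t\le T}\|x_t-y_t\|=o_P(\Lambda_T)$.*

*Proof.* The vector $\mathbb E_t[Q_t\xi_t]=\mathbb E_t[(Q_t-\hat Q_t)\xi_t]$ has norm at most $C\omega_t$, and vanishes in the delayed mode. Expanding the square gives $\mathbb E\|y_{t+1}\|_H^2\le(1-c\eta_t)\mathbb E\|y_t\|_H^2+C\eta_t\delta_t$ for large $t$. Lemma 2(ii) gives the first claim.

*Comparing preconditioners.* Let $\ell_1=0$ and $\ell_t^2=\sum_{s<t}a_sd_s^2/A_{t-1}$. Lemmas 2(iii) and 4 give $\mathbb E[\mathbb 1_t\ell_t^2]\le C\delta_t$. Define the predictable matrix $D_t$ to be $P_t-Q_t$ in the delayed mode, and

$$D_t=\Psi((1-\rho_t)V_{t-1})-\Psi((1-\rho_t)V_{t-1}^*)$$

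in the current mode. By (4), $V_t=XX^\top$, where $X$ has columns $(a_s/A_t)^{1/2}g_s$. Lemma 1(i) therefore yields

$$\|D_t\|\le C\ell_t,\qquad\|P_t-Q_t\|\le C(\ell_t+d_t),\qquad\|P_t-Q_t-D_t\|\le C\sqrt{\bar\rho_t}\,(d_t+\ell_t\|\xi_t\|).$$

For the last bound, first replace $g_t$ by $\xi_t$ in the last column. What remains is a mixed second difference between that column and the others.

*Splitting the error.* The difference $e_t=u_t-y_t$ satisfies $e_{t+1}=(I-\eta_tQ_tH)e_t-\eta_t(Z_t'+Z_t'')$, where

$$\begin{aligned}Z_t'={}&D_t\xi_t+\hat Q_t(g_t-\xi_t-\nabla f(x_t))+(J_t-\mathbb E_tJ_t)n_{t-1},\\ Z_t''={}&(P_t-Q_t-D_t)\xi_t+(P_t-Q_t)(g_t-\xi_t)+(Q_t-\hat Q_t)(g_t-\xi_t-Hu_t)\\&+\hat Q_t(\nabla f(x_t)-Hu_t)+h_t+(\mathbb E_tJ_t)n_{t-1}.\end{aligned}$$

Here $\mathbb E_tZ_t'=0$ and $\mathbb E[\mathbb 1_t\|Z_t'\|^2]\le C(\delta_t+\bar\rho_t)$.

Multiply $Z_t''$ by $\mathbb 1_t$ and take $L^1$ norms. The first and third terms are $\mathcal O(\sqrt{\bar\rho_t\delta_t})$, by Cauchy–Schwarz and $\mathbb E\|Q_t-\hat Q_t\|^2\le C\bar\rho_t$. The second, fourth and fifth are $\mathcal O(\delta_t)$.

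The last term occurs only in the current mode, where it is $o(\rho_t)$. Indeed, $\rho_t^{-1}\mathbb E_tJ_t$ is bounded. With $W=g_tg_t^\top-V_{t-1}$, Taylor's formula gives

$$\|\rho_t^{-1}\mathbb E_tJ_t\|\le C\|\mathbb E_tW\|+C\,\mathbb E_t\min\{\|W\|,\rho_t\|W\|^2\}\le C\|x_t\|+C\|V_{t-1}-\Sigma\|+o(1).$$

The second inequality compares $W$ with $\xi_t\xi_t^\top-\Sigma$, using that $\min\{w,\rho_tw^2\}$ is 2-Lipschitz in $w$. Moreover, $\|V_{t-1}-V_{t-1}^*\|\le\ell_t^2+2\ell_t(\operatorname{tr}V_{t-1}^*)^{1/2}$. Thus $\mathbb 1_t\rho_t^{-1}\mathbb E_tJ_t\to0$ in probability, hence in $L^2$, and Cauchy–Schwarz applies.

*Summing.* Let $e'$ and $e''$ solve the error recursion with inputs $\mathbb 1_tZ_t'$ and $\mathbb 1_tZ_t''$, starting from $0$ and $e_1$ respectively. Since $\mathbb E_tZ_t'=0$, the cross term in $\mathbb E\|e_{t+1}'\|_H^2$ carries a factor $\eta_t^2$. Hence, for large $t$,

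$$\mathbb E\|e_{t+1}'\|_H^2\le(1-c\eta_t)\mathbb E\|e_t'\|_H^2+C\eta_t^2(\delta_t+\bar\rho_t).$$

It follows that $\mathbb E\|e_t'\|\le C(\delta_t+\sqrt{\bar\rho_t\delta_t})$. Lemma 2(i) gives

$$\sum_{t\le T}\mathbb E\|e_t''\|\le C+C\sum_{t\le T}\mathbb E[\mathbb 1_t\|Z_t''\|].$$

By Cauchy–Schwarz, both parts sum to $o(\Lambda_T)$. On the event that $\mathbb 1_t=1$ for all $t$, we have $e=e'+e''$. The probability of this event tends to one as $N\to\infty$. Finally, $\sum_{t\le T}\mathbb E\|x_t-u_t\|=\mathcal O(T^{1-\alpha})$. ∎

For $i>t$, let $\Phi_{i,t}=(I-\eta_{i-1}Q_{i-1}H)\cdots(I-\eta_{t+1}Q_{t+1}H)$, with $\Phi_{t+1,t}=I$. Then $\|\Phi_{i,t}\|\le C\kappa_{i,t}$ for a suitable $c$. Restart $V^*$ from $V$ at time $t$, and define the deterministic maps

$$G_t(V)=\mathbb E\sum_{i>t}\Phi_{i,t},\qquad\mathcal K_t(V)=\eta_tG_t(V)\Psi(V).$$

Part (ii) below is the cancellation described in Remark 1.

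**Lemma 6.** *(i) $\|G_t(V)\|\le C/\eta_t$ and $\|G_t(V)-G_t(V')\|\le C\chi(\|V-V'\|)/(\eta_t+\rho_t)$.*

*(ii) In the current mode, $\|\mathcal K_t(V)-\mathcal K_t(V')\|\le C\theta_t\chi(\|V-V'\|)$.*

*(iii) $\mathcal K_t(\Sigma)\to H^{-1}$.*

*Proof.* (i) The first bound is Lemma 2(i). For the second, drive both restarts with the same samples, and mark the second with primes. Then

$$\Phi_{i,t}'-\Phi_{i,t}=\sum_{t<j<i}\Phi_{i,j}'\,\eta_j(Q_j-Q_j')H\,\Phi_{j,t}.\tag{17}$$

The accumulators differ at time $j$ by exactly $(A_t/A_j)(V-V')$. Thus $\|Q_j-Q_j'\|\le C(A_t/A_{j-1})^{1/2}\chi(\|V-V'\|)$. Sum (17) over $i$ and then over $j$, using Lemma 2(i) each time.

(ii) If $\rho_t\ge\eta_t$, this follows from (i). For the remaining case, let $M(V)=\Psi(V)^{-1}$, which is generated by $1/\phi$, and let $B_i=M(V_i^*)/\eta_i$. We have $H\Phi_{i,t}=B_i(\Phi_{i,t}-\Phi_{i+1,t})$. Sum by parts, and note that $\Phi_{i,t}$ does not depend on $\xi_i$. For every $t$, this gives

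$$H\mathcal K_t(V)=I+\eta_t\sum_{i>t}\mathbb E\big[\Delta_i(V_{i-1}^*)\Phi_{i,t}\big]\Psi(V),\tag{18}$$

where

$$\Delta_i(V)=\eta_i^{-1}\mathbb E\big[M((1-\rho_i)V+\rho_i\xi\xi^\top)-M(V)\big]+(\eta_i^{-1}-\eta_{i-1}^{-1})M(V).$$

By Lemma 1(ii) and $1/i\le\rho_i$, the supremum and Lipschitz constant of $\Delta_i$ are at most $C\rho_i/\eta_i$. By (17), $\Phi_{i,t}$ is Lipschitz in $V$ with constant $C\kappa_{i,t}\sum_{t<j<i}\eta_j$. Lemma 2(i) now bounds both the supremum and the Lipschitz constant of $\mathcal K_t-H^{-1}$ by $C\rho_t/\eta_t$. Conclude using $\min\{1,a\}\le\chi(a)$.

(iii) Telescoping gives $\sum_{i>t}\eta_iQ_iH\Phi_{i,t}=I$. For the restart from $\Sigma$, therefore,

$$\|I-\eta_t\Psi(\Sigma)HG_t(\Sigma)\|\le C\sum_{i>t}\kappa_{i,t}\big(\eta_t-\eta_i+\eta_t\mathbb E\|Q_i-\Psi(\Sigma)\|\big).$$

We have $\eta_t-\eta_i\le(C/t)\sum_{t<j\le i}\eta_j$. By Lemma 2(i) and (13), the right side is $\mathcal O(1/(t\eta_t))+o(1)$. ∎

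### B. Proof of Theorems 1 and 2

Let $K_t=\eta_tG_t(V_t^*)Q_t$. Let $\hat K_t$ be its predictable value when $\xi_t$ is set to zero, so that $V_t^*$ becomes $\hat V_t=(1-\rho_t)V_{t-1}^*$. Put $S_t=(K_t-\hat K_t)\xi_t$. Lemma 6(i) in the delayed mode, and Lemma 6(ii) in the current mode, give

$$\|S_t\|\le C\theta_t\zeta_t\chi(\rho_t\zeta_t^2).\tag{19}$$

Both directions rest on the following decomposition.

**Lemma 7.** *If the iterates are almost surely bounded, then*

$$T\bar x_T=-H^{-1}\sum_{t\le T}\xi_t-\sum_{t\le T}S_t+o_P(\Lambda_T+T\theta_T\omega_T).\tag{20}$$

*Proof.* Let $Y_t=G_t(V_t^*)(I-\eta_tQ_tH)$. The Markov property gives $G_{t-1}(V_{t-1}^*)=I+\mathbb E_tY_t$. By (16),

$$G_t(V_t^*)y_{t+1}-G_{t-1}(V_{t-1}^*)y_t=-y_t+(Y_t-\mathbb E_tY_t)y_t-K_t\xi_t.$$

Summing yields

$$\sum_{t\le T}y_t=-\sum_{t\le T}\hat K_t\xi_t-\sum_{t\le T}S_t+\sum_{t\le T}(Y_t-\mathbb E_tY_t)y_t-G_T(V_T^*)y_{T+1}.$$

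By Lemma 6, $\hat K_t$ is bounded and tends to $H^{-1}$ in probability. The martingale $\sum_{t\le T}(\hat K_t-H^{-1})\xi_t$ is thus $o(\sqrt T)$ in $L^2$.

Setting $\xi_t=0$ changes $Y_t$ by at most $C\chi(\rho_t\zeta_t^2)/(\eta_t+\rho_t)$. By (12) and Lemma 5,

$$\mathbb E\|(Y_t-\mathbb E_tY_t)y_t\|^2\le\frac{o(\rho_t)\,\delta_t}{(\eta_t+\rho_t)^2}=o(1).$$

So this martingale is also $o(\sqrt T)$ in $L^2$.

The boundary term has $L^1$ norm at most $C\sqrt{\delta_T}/\eta_T$. This is $\mathcal O(T^{\alpha/2})$ in the delayed mode, or when $\rho_T\le\eta_T$. Otherwise $\theta_T=1$, and the additional part $C\omega_T/\eta_T$ is $o(T\theta_T\omega_T)$. Finally, Lemma 5 replaces $y_t$ by $x_t$. ∎

**Proof of sufficiency in Theorem 1.** By (8) and (12), $\theta_t\omega_t=o(t^{-1/2})$. In the current mode this implies $\rho_t\le\eta_t+\theta_t\omega_t=o(t^{-1/2})$. In both modes, therefore, $\Lambda_T=\mathcal O(\sqrt T)$ and Lemma 4 gives boundedness. By (19), $\sum_{t\le T}\mathbb E\|S_t\|=o(\sqrt T)$. Now (20) and the classical central limit theorem give (2).

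For $p\ge3$, the delayed mode always has $\theta_t\rho_t\le\eta_t=o(t^{-1/2})$. In the current mode, (8) is equivalent to $\rho_t=o(t^{-1/2})$. By monotonicity of $\rho_t$, this is equivalent to $\log A_T=o(\sqrt T)$. ∎

**Proof of Theorem 2.** Here $T\theta_T\omega_T\le CT\rho_T\le C\Lambda_T$. Write

$$S_t=\eta_tG_t(\hat V_t)\big[\Psi(V_t^*)-\Psi(\hat V_t)\big]\xi_t+\eta_t\big[G_t(V_t^*)-G_t(\hat V_t)\big]Q_t\xi_t.$$

The second term has $L^1$ norm at most $C\eta_t\omega_t/\rho_t\le C\eta_t$. Divide the first term by $\rho_t$ and subtract

$$X_t=H^{-1}\Psi(\Sigma)^{-1}\Psi'(\Sigma)[\xi_t\xi_t^\top]\,\xi_t.$$

The difference tends to zero in probability, by Lemma 6 and $\hat V_t\to\Sigma$. It is dominated by $C\|\xi_t\|^3$, so it tends to zero in $L^1$.

The $X_t$ are i.i.d. with mean $-b$. Lemma 2(iv), with weights proportional to $\rho_t$, gives $\sum_{t\le T}S_t=-b\sum_{t\le T}\rho_t+o_P(\Lambda_T)$. Insert this into (20). ∎

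For necessity when $p<3$, we need lower bounds that match Lemma 6. By (P), we can fix $v_*,w>0$ such that $\phi'<0$ on $[v_*,v_*+w]$.

**Lemma 8.** *Let $d=1$, $H=1$, $\Sigma=v_*$ and $t\rho_t\to\infty$. For all large $t$ and all $\tau\in[w/2,w]$,*

$$\begin{aligned}\eta_t\big(G_t(v_*+\tau)-G_t(v_*)\big)&\ge c\,\theta_t&&\text{in the delayed mode},\\ \mathcal K_t(v_*)-\mathcal K_t(v_*+\tau)&\ge c\,\theta_t&&\text{in the current mode}.\end{aligned}$$

*Proof.* For large $t$, all $\Phi_{i,t}$ are positive. Consider the window $t<i\le t+\frac1{2(\eta_t+\rho_t)}$. In it we have $A_t/A_{i-1}\ge1/2$, $\Phi_{i,t}\ge c$, $\eta_i\asymp\eta_t$ and $\rho_i\asymp\rho_t$.

*Delayed mode.* Use (17) with $V=v_*$ and $V'=v_*+\tau$. Every term is non-negative because $\phi$ is non-increasing. Also, $\eta_j\sum_{i>j}\Phi_{i,j}'\ge c$. For $j$ in the window, (13) gives

$$\mathbb E(Q_j-Q_j')\ge\phi(v_*)-\phi(v_*+w/4)-o(1)\ge c.$$

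Hence $G_t(v_*+\tau)-G_t(v_*)\ge c/(\eta_t+\rho_t)$, as required.

*Current mode.* If $\rho_t\ge L\eta_t$, Lemma 6(i) shows that the difference equals

$$\eta_tG_t(v_*)\big(\phi(v_*)-\phi(v_*+\tau)\big)+\mathcal O(1/L).$$

By Lemma 6(iii), this is at least $c$ for a sufficiently large fixed $L$.

Now suppose $\rho_t<L\eta_t$. Let $k(v)=M'(v)(v-v_*)$. This function is bounded and Lipschitz, non-negative for $v\ge v_*$, and at least $c$ on $[v_*+w/4,v_*+w]$. Uniformly in $v\ge0$,

$$\Delta_i(v)=-(\rho_i/\eta_i)\big(k(v)+o(1)\big).$$

Indeed, the second term of $\Delta_i$ is negligible because $i\rho_i\to\infty$. The first term vanishes for $v\ge2v_{\max}$ and large $i$. For smaller $v$, use Taylor's formula and dominated convergence.

By (18), (13) and Lemma 2(i), uniformly in $\tau\in[0,w]$,

$$1-\mathcal K_t(v_*+\tau)=\eta_t\phi(v_*+\tau)\sum_{i>t}\frac{\rho_i}{\eta_i}\,k\Big(v_*+\frac{A_t}{A_{i-1}}\tau\Big)\mathbb E\Phi_{i,t}+o(\rho_t/\eta_t).$$

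The sum vanishes at $\tau=0$. For $\tau\ge w/2$ its terms are non-negative, and the window contributes at least $c\rho_t/(\eta_t+\rho_t)\ge c\,\theta_t$ to the right side. The error is $o(\theta_t)$ because $\rho_t<L\eta_t$. ∎

**Proof of necessity in Theorem 1.** Let $\gamma=\sqrt{v_*/2}$. For a centered $\xi$ with variance $v_*$ and $\mathbb E|\xi|^p<\infty$, consider the oracle

$$g(x,\xi)=\begin{cases}x+\xi,&|x|\le\gamma/2,\\ (\gamma/2)\operatorname{sign}x,&|x|>\gamma/2.\end{cases}\tag{21}$$

The objective is a Huber function, and the problem lies in $\mathcal C_p$ with $H=1$.

*Step 1: bounded noise in the current mode.* Let $\xi=-\gamma$ with probability $2/3$, and $\xi=2\gamma$ otherwise. Then $\mathbb E\xi^3=2\gamma^3$, so $b>0$.

We check that the iterates are bounded. The gradients are bounded, so the steps and $u_t-x_t$ tend to zero uniformly. For USM and large $t$, $|u_t|>\gamma$ forces $g_t=(\gamma/2)\operatorname{sign}u_t$, so $u_t$ moves toward zero. For EMA, fix a large integer $n$. For large $t$, $|x_t|>\gamma$ forces the last $n$ gradients to equal $(\gamma/2)\operatorname{sign}x_t$. Then $m_t$ has the sign of $x_t$, so $x_t$ moves toward zero.

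Theorem 2 therefore applies. It shows that (2) fails unless $\log A_T=o(\sqrt T)$, which settles $p\ge3$. It also shows that tightness fails if $\sqrt t\rho_t$ is unbounded.

*Step 2: heavy-tailed noise.* Let $p<3$ and suppose (8) fails. By Step 1, we may assume $\bar\rho_t=\mathcal O(t^{-1/2})$. Then the iterates are bounded by Lemma 4, and $\Lambda_T=\mathcal O(\sqrt T)$. Also $t\rho_t\to\infty$, because $\sqrt t\,\theta_t\rho_t^{(p-1)/2}\le\sqrt{t\rho_t}$ and the left side is unbounded.

Choose increasing times $T_j$, $j\ge j_0$, such that $\nu_j=(w/\rho_{T_j})^{1/2}\ge1$ and $q_j=\nu_j^{-p}/j!$ satisfy

$$(\nu_{j-1}/\nu_j)^{3-p}\le\frac1{j\cdot j!}\quad(j>j_0),\qquad\sqrt{T_j}\,\theta_{T_j}q_j\nu_j\ge j.\tag{22}$$

This is possible because $q_j\nu_j=(\rho_{T_j}/w)^{(p-1)/2}/j!$. Let $\xi=\nu_j$ with probability $q_j$. These atoms contribute at most $\sum_{j\ge j_0}1/j!$ to each moment of order at most $p$. For large $j_0$, the remaining mass can be placed on two points so that $\xi$ has mean zero and variance $v_*$.

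Take $T=T_j$ and $T\le t\le2T$, and note that $\theta_t\asymp\theta_T$. The values other than $\nu_j$ contribute to $\omega_t$ at most

$$C\rho_T\nu_{j-1}^{3-p}+C\sqrt{\rho_T}\sum_{i>j}\nu_i^{2-p}/i!\le Cq_j\nu_j/j.$$

Put $\Omega_j=T\theta_Tq_j\nu_j$. It follows that $t\theta_t\omega_t\le C\Omega_j$. By (19), the times with $\xi_t\ne\nu_j$ contribute $o_P(\Omega_j)$ to $\sum_{T<t\le2T}S_t$.

Since $\nu_j\le\sqrt{wT}$, (22) gives $Tq_j\to\infty$. The number of times in the block with $\xi_t=\nu_j$ is thus $(1+o_P(1))Tq_j$. At each of them, $\rho_t\xi_t^2\in[w/2,w]$.

Fix a small $c'>0$. If in addition $|\hat V_t-v_*|\le c'$, Lemmas 6 and 8 give $|S_t|\ge c\,\theta_T\nu_j$, with a sign that depends only on the mode. The variable $\hat V_t$ is independent of $\xi_t$ and tends to $v_*$ in probability. Hence only $o_P(Tq_j)$ of these times are exceptional, and each contributes at most $C\theta_T\nu_j$.

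Consequently $|\sum_{T<t\le2T}S_t|\ge c\,\Omega_j$ with probability tending to one, while $\Omega_j\ge j\sqrt T$. Subtracting (20) at $T$ from (20) at $2T$ gives

$$|2T\bar x_{2T}-T\bar x_T|/\sqrt T\to\infty\quad\text{in probability along }T=T_j.$$

Therefore $\sqrt T\bar x_T$ is not tight. ∎

### C. Proof of Corollary 2

Let $\phi_N$ satisfy (P) and agree with $1/(\sqrt v+\epsilon)$ on $[1/N,N]$. Write $v_{t,k}$, $P_{t,k}$, $\hat P_{t,k}$ and $J_{t,k}$ for diagonal entries.

*Necessity.* In the bounded example (21) with $\gamma=1$, we always have $1/2\le|g_t|\le5/2$. The run therefore coincides with the run using $\phi_7$, and Step 1 applies.

*Limit law.* Suppose $\log A_T=\mathcal O(\sqrt T)$, so that $\rho_t=\mathcal O(t^{-1/2})$. We show that $v_{t,k}\to\sigma_k^2$ a.s. Lemma 3 and (15) need only $0\prec P_t,\hat P_t\preceq CI$, so they remain valid. Moreover,

$$|J_{t,k}|=P_{t,k}\hat P_{t,k}\big|\sqrt{v_{t,k}}-\sqrt{v_{t-1,k}}\big|\le C\hat P_{t,k}\big(\sqrt{\rho_t}\,|g_{t,k}|+\rho_t\big).$$

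Together with the formula for $h_t$, this gives $\|\mathbb E_tR_t\|_{\hat P_t^{-1}}^2\le C\rho_t\Gamma_t^2$. By (15), $f(u_t)$ converges and $\sum\eta_t\|\nabla f(u_t)\|_{\hat P_t}^2<\infty$ a.s.

Next let $U_t=v_{t,k}-\sum_{s\le t}a_s\mathbb E_sg_{s,k}^2/A_t$ and $q=p/2>2$. Then $U_t=(1-\rho_t)U_{t-1}+\rho_t(g_{t,k}^2-\mathbb E_tg_{t,k}^2)$. Taylor's formula and Young's inequality give

$$\mathbb E_t|U_t|^q\le(1-\rho_t)|U_{t-1}|^q+C\rho_t^2|U_{t-1}|^{q-2}+C\rho_t^q\le(1-\rho_t/2)|U_{t-1}|^q+C\rho_t^{1+q/2}.$$

The last term is summable and $\sum\rho_t=\infty$, so $U_t\to0$ a.s.

Thus $v_{t,k}$ is a.s. bounded, and $\hat P_t$ is bounded below. Since $\sum\eta_t=\infty$, we get $\liminf\|\nabla f(u_t)\|=0$. Convergence of $f(u_t)$ now implies $x_t\to0$. By (A3), $\mathbb E_tg_{t,k}^2\to\sigma_k^2$, and hence $v_{t,k}\to\sigma_k^2>0$ a.s.

With probability tending to one as $N\to\infty$, every nonzero $v_{t,k}$ therefore lies in $[1/N,N]$. On this event the run agrees with the run using $\phi_N$, because $v_{t,k}=0$ forces the $k$-th coordinate of the update to vanish. For large $N$, formula (10) for $\phi_N$ reduces to (11). Theorem 2 gives the stated limit, and $\ell=0$ gives efficiency. ∎
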